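\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cC}{\mathcal{C}}
\allowdisplaybreaks
\begin{document}

\title{The Algebraic Cost of Parametrizing\\ Copositive Univariate Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem of recovering the parameters of a monic copositive polynomial of degree $d\geq2$ from its coefficients. For every polynomial map sending $\R_{\geq0}^d$ onto these polynomials, the problem has algebraic degree at least $(3/2)^{\lfloor d/2\rfloor}$, and an almost bijective map attains $2^{d-1}$. For finite almost bijective maps the degree is at least $(d-1)!!$. The map of Hong and Nance has algebraic degree $d!!$, so it is optimal in that class up to a factor $\sqrt{2d}$. One more parameter changes the picture: $d+1$ is the least number of parameters with which a polynomial parametrization reaches every strictly copositive rational polynomial from rational parameter values.
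\end{abstract}

\section{Introduction \& Background}

A real polynomial is \emph{copositive} if it is nonnegative on $[0,\infty)$. Hong and Nance \cite{HN} generated the monic copositive polynomials of degree $d$ by an almost bijective polynomial map on $\R_{\geq0}^d$, and they treated $3\times3$ copositive matrices in \cite{HN2}. A preimage of $f$ under such a map certifies that $f$ is copositive, so one would like to write it down exactly. For their map this generally takes algebraic numbers of very large degree. We will determine how much of this cost a better map could avoid.

With enough parameters, irrational numbers are not needed. Pourchet \cite{Pourchet} showed that every nonnegative polynomial in $\Q[x]$ is a sum of five squares in $\Q[x]$. Closer to our work is Schweighofer's recursive algorithm, analyzed in \cite{MSS}. It subtracts a quadratic which touches the graph at a rational point near a minimizer, and then divides by the resulting square factor. This records three numbers for every two degrees, about $3d/2$ in all. Our construction uses the same idea of a rational touching point, together with the recursion of \cite{HN}. The new ingredient is that each touching point is computed from the previous step, so that only the first one is a free choice.

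In the negative direction, Delzell \cite{Delzell} showed that sum of squares formulas for nonnegative polynomials cannot avoid case distinctions. Our lower bounds use fans of orderings, Br\"ocker's tool for studying descriptions of semialgebraic sets \cite{ABR}. We apply them to the field extension defined by a parametrization. We know of no earlier lower bound on the degree of this extension that grows with $d$.

\section{Problem}

Let $F_d$ be the set of monic real polynomials of degree $d$, identified with $\R^d$ through the coefficients $a=(a_0,\dots,a_{d-1})$. Let $\cC_d\subset F_d$ be the set of copositive ones. Its interior $\cC_d^+$ consists of the \emph{strictly copositive} ones, which are positive on $[0,\infty)$.

\begin{definition}[Parametrization]
A \emph{parametrization with $m$ parameters} is a polynomial map $\Psi:\R^m\to F_d$ with $\Psi(\R_{\geq0}^m)=\cC_d$. When $m=d$, it is \emph{almost bijective} if it is injective on $\R_{\geq0}^d$ with a set of measure zero removed.
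\end{definition}

Since $\cC_d$ has interior points, we always have $m\geq d$. When $m=d$, the coefficients of $\Psi(t)$ are algebraically independent polynomials in $t=(t_1,\dots,t_d)$. We use them to regard $\R[a]$ as a subring of $\R[t]$.

\begin{definition}[Algebraic Degree]
The \emph{algebraic degree} of a parametrization with $d$ parameters is
\[
N(\Psi)=[\R(t):\R(a)].
\]
It is the number of complex solutions of $\Psi(t)=f$ for generic $f$. We call $\Psi$ \emph{finite} if each $t_i$ is integral over $\R[a]$.
\end{definition}

\begin{example}[The Hong--Nance Map]\label{ex:HN}
The almost bijective parametrization of \cite{HN} is
\[
\Phi_0=1,\qquad \Phi_1=x+t,\qquad \Phi_d=(x-t)^2\,\Phi_{d-2}+sx\quad(d\geq2),
\]
with two new parameters $t,s$ at each step. To write $x^3+1$ in this form we must solve $2t^3=1$.
\end{example}

\begin{problem}[Main Problem]
Given $d\geq2$, how small can $N(\Psi)$ be? How many parameters are needed if rational polynomials are to come from rational parameter values?
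\end{problem}

\section{Main Results}

The obstruction is already visible in $\cC_2$. If $e$ is tiny compared with $p^2$, then $(x-p)^2+e$ is copositive for exactly three of the four sign patterns of $(p,e)$. A conjunction of inequalities on monomials in $p$ and $e$ can select one, two or four patterns, but never three. A polynomial of degree $d$ has room for $\lfloor d/2\rfloor$ such factors, and we will see that their costs multiply. As usual, $d!!=d(d-2)(d-4)\cdots$, ending in $1$ or $2$.

\begin{theorem}[Algebraic Degree]\label{thm:degree}
Let $d\geq2$, and consider parametrizations of $\cC_d$ with $d$ parameters.
\begin{enumerate}
\item[(a)] Every one of them satisfies $N(\Psi)\geq(3/2)^{\lfloor d/2\rfloor}$.
\item[(b)] There is an almost bijective one with $N(\Psi)=2^{d-1}$.
\item[(c)] Every finite almost bijective one satisfies $N(\Psi)\geq(d-1)!!$. If $d\geq10$, its parameters cannot all be expressed by radicals in the coefficients.
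\item[(d)] The map $\Phi_d$ is finite, and $N(\Phi_d)=d!!\leq\sqrt{2d}\,(d-1)!!$.
\end{enumerate}
\end{theorem}

So the least algebraic degree of an almost bijective parametrization is $2^{\Theta(d)}$. Among the finite ones, $\Phi_d$ can be improved by a factor of at most $\sqrt{2d}$.

\begin{theorem}[Rational Parameters]\label{thm:rational}
Let $d\geq2$.
\begin{enumerate}
\item[(a)] Let $\Psi$ be a parametrization with $d$ parameters and rational coefficients. For all but $O(H^{d-1/2}\log H)$ of the $f\in F_d$ with integer coefficients in $[-H,H]$, every solution of $\Psi(u)=f$ generates a field of degree at least $N(\Psi)$ over $\Q$.
\item[(b)] The least $m$ for which some parametrization with $m$ parameters maps $\Q_{\geq0}^m$ onto a set containing $\cC_d^+\cap\Q[x]$ is $m=d+1$.
\item[(c)] Some parametrization with $d+2$ parameters maps $\Q_{\geq0}^{d+2}$ onto all of $\cC_d\cap\Q[x]$.
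\end{enumerate}
\end{theorem}

At least $H^d$ of the polynomials in (a) are strictly copositive when $H$ is a positive integer, so the exceptions have density zero among them.

\begin{example}
Let $d=20$. With $20$ parameters, a typical copositive integer polynomial requires a number field of degree at least $58$ under every parametrization with rational coefficients. For finite almost bijective ones this rises to $654{,}729{,}075$. With $21$ parameters, every strictly copositive integer polynomial can be reached over $\Q$.
\end{example}

We will prove the lower bounds in Sections \ref{sec:signs} and \ref{sec:boundary}, study the maps in Sections \ref{sec:maps} and \ref{sec:extra}, and deduce both theorems in Section \ref{sec:combo}. Throughout, $n=\lfloor d/2\rfloor$.

\section{Counting Sign Patterns}\label{sec:signs}

To make the word ``tiny'' precise we will use iterated Laurent series. We recall two standard facts for a field $k$ of characteristic zero; see \cite[Chapter II]{Serre} and \cite{BCR}.

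First, a unit of $k[[z]]$ is a square exactly when its residue is a square. Hence every nonzero element of $E=\R((z_1))\cdots((z_m))$ is a square times $\pm$ a monomial in the $z_i$, and $z_1,\dots,z_m$ form a basis of the $\mathbb{F}_2$-vector space $E^*/\pm E^{*2}$. Each choice of signs for the $z_i$ defines exactly one ordering of $E$, in which each variable is infinitesimal over the field of the preceding ones. We identify the set of orderings with $\mathbb{F}_2^m$. The sign of any fixed nonzero element is then an affine function of the ordering.

Second, a finite extension of $k((z))$ is isomorphic to $k'((z'))$, where $k'$ is its residue field and is finite over $k$. By induction, a finite extension of $E$ which has an ordering is again an $m$-fold Laurent series field over $\R$.

Now put
\[
\Omega=\R((c))((p_1))\cdots((p_n))((e_n))\cdots((e_1)),\qquad
f_*=(x+c)\prod_{j=1}^n\big((x-p_j)^2+e_j\big),
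\]
where the variable $c$ and the factor $x+c$ are omitted if $d$ is even. The $d$ variables are algebraic over the coefficients of $f_*$, so these coefficients are algebraically independent over $\R$. In particular, the roots of $f_*$ are simple and nonzero.

Fix an ordering of $\Omega$ and pass to its real closure. The roots $p_j\pm\sqrt{-e_j}$ are real exactly when $e_j<0$, and then they have the sign of $p_j$. Thus $f_*$ is copositive exactly for the orderings in
\[
S=\{\,c>0,\ \text{and for every $j$ either } e_j>0 \text{ or } p_j<0\,\},\qquad |S|=3^n.
\]

Let $\Psi$ be a parametrization with $d$ parameters. Embed $\R(a)$ in $\Omega$ by sending $a$ to the coefficients of $f_*$. Then
\[
\R(t)\otimes_{\R(a)}\Omega=E_1\times\cdots\times E_r,\qquad r\leq N(\Psi),
\]
where each $E_i$ is a finite extension of $\Omega$ in which $\Psi(t)=f_*$. Let $S_i$ be the set of orderings of $E_i$ in which $t_1,\dots,t_d$ are all positive. It is either empty or an affine subspace of $\mathbb{F}_2^d$.

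\begin{lemma}[Solutions Are Orderings]\label{lem:orderings}
Restriction to $\Omega$ maps the disjoint union $S_1\sqcup\dots\sqcup S_r$ onto $S$. If $\Psi$ is almost bijective, this map is a bijection.
\end{lemma}

\begin{proof}
Let $\sigma$ be an ordering of $\Omega$ with real closure $\mathbf R$. Any solution $u\in\mathbf R^d$ of $\Psi(u)=f_*$ has algebraically independent coordinates over $\R$. So a solution is the same thing as an $\R(a)$-embedding of $\R(t)$ in $\mathbf R$, that is, an $\Omega$-embedding of one of the $E_i$ in $\mathbf R$. Such embeddings of $E_i$ correspond bijectively to the orderings of $E_i$ extending $\sigma$. Therefore the solutions in $\mathbf R^d_{\geq0}$ correspond bijectively to the elements of $S_1\sqcup\dots\sqcup S_r$ above $\sigma$. By Tarski's transfer principle, such a solution exists exactly when $\sigma\in S$.

Suppose that $\Psi$ is almost bijective. The $f\in F_d$ with two preimages in $\R_{\geq0}^d$ lie in the image of a null set. They therefore form a semialgebraic set of measure zero, on which some nonzero real polynomial vanishes. This polynomial does not vanish at $f_*$. By transfer again, there is at most one solution in $\mathbf R_{\geq0}^d$.
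\end{proof}

\begin{lemma}[Exponential Bound]\label{lem:exp}
We have $N(\Psi)\geq(3/2)^n$.
\end{lemma}

\begin{proof}
Restriction of orderings is an affine map, so a nonempty $S_i$ restricts to an affine subspace contained in $S$. The projection of this subspace to the signs of $(p_j,e_j)$ is an affine subspace of $\mathbb{F}_2^2$ that misses a point, so it has at most two points. The sign of $c$, if present, is fixed. Hence each $S_i$ covers at most $2^n$ elements of $S$, and Lemma \ref{lem:orderings} gives $r\cdot2^n\geq3^n$.
\end{proof}

Note that a more complicated domain would not help. The same proof applies to a rational map in $d$ variables that is defined on a set $\{g_1\geq0,\dots,g_l\geq0\}$ and sends it onto $\cC_d$. We only need to use the nonzero polynomials $g_k$ in place of the $t_k$ when defining $S_i$.

\section{Descending Through the Boundary}\label{sec:boundary}

In this section $\Psi$ is finite and almost bijective. So far we have used only the size of $S$. Now we will use the fact that this size is odd. Write $R_k=\R[t_{k+1},\dots,t_d]$, and let $\Psi_k\in R_k[x]$ be obtained from $\Psi$ by setting $t_1=\dots=t_k=0$.

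\begin{lemma}[Flag of Faces]\label{lem:flag}
The parameters can be numbered so that, for $0\leq k\leq n$, the polynomial $\Psi_k$ has exactly $k$ multiple roots in an algebraic closure of $\operatorname{Frac}R_k$, and all of them are double.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:orderings} we have $\sum|S_i|=3^n$, so some $|S_i|$ is odd. A nonempty $S_i$ has $2^{d-\nu}$ elements, where $\nu$ is the rank of $t_1,\dots,t_d$ in $E_i^*/\pm E_i^{*2}$. Hence there is an $i$ for which $t_1,\dots,t_d$ form a basis of this space.

Let $E^{(0)}=E_i$, and let $E^{(k+1)}$ be the residue field of $E^{(k)}$. Then $E^{(k)}$ is a $(d-k)$-fold Laurent series field over $\R$, finite over the field obtained from $\Omega$ by deleting $e_1,\dots,e_k$. Let $f^{(k)}$ be $f_*$ with $e_1=\dots=e_k=0$. Its coefficients generate a field of transcendence degree $d-k$ over $\R$.

We claim that, after renumbering, for each $k\leq n$ there are $u_{k+1},\dots,u_d\in E^{(k)}$ which form a basis modulo $\pm$ squares and satisfy
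\[
\Psi(0,\dots,0,u_{k+1},\dots,u_d)=f^{(k)}.
\]
We have just shown this for $k=0$. Suppose that it holds for some $k<n$. The coefficients of $f^{(k)}$ lie in the valuation ring of $E^{(k)}$. Since $\Psi$ is finite, so do the $u_j$. Since they form a basis, one of them has odd valuation, and we number it $u_{k+1}$. Its residue is zero, so
\[
\Psi(0,\dots,0,\bar u_{k+2},\dots,\bar u_d)=f^{(k+1)}.
\]
Comparing transcendence degrees shows that the residues $\bar u_{k+2},\dots,\bar u_d$ are algebraically independent. In particular $u_{k+2},\dots,u_d$ are units. A unit is a square exactly when its residue is, so the residues remain independent modulo $\pm$ squares. There are $d-k-1$ of them, so they form a basis. This proves the claim.

For each $k$ the $u_j$ are algebraically independent, so $t_j\mapsto u_j$ embeds $R_k$ in $E^{(k)}$ and takes $\Psi_k$ to $f^{(k)}$. The multiple roots of $f^{(k)}$ are the double roots $p_1,\dots,p_k$.
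\end{proof}

Next we will show that these double roots are polynomials in the parameters. We construct factorizations
\begin{equation}\label{eq:factor}
\Psi_k=(x-\alpha_1)^2\cdots(x-\alpha_k)^2\,g_k,\qquad \alpha_j\in R_k,\quad g_k\in R_k[x],
\end{equation}
starting with $g_0=\Psi$. Given the factorization of $\Psi_{k-1}$, set $t_k=0$ and keep the names $\alpha_j$. By Lemma \ref{lem:flag}, the polynomial $g_{k-1}|_{t_k=0}$ has exactly one multiple root $\alpha_k$, which is double. It lies in $\operatorname{Frac}R_k$, since the greatest common divisor of this polynomial and its derivative is linear. It is also integral over $R_k$, so it lies in $R_k$. We define $g_k$ by
\begin{equation}\label{eq:step}
g_{k-1}|_{t_k=0}=(x-\alpha_k)^2g_k .
\end{equation}

Let $A_k\subset R_k$ be the $\R$-algebra generated by $\alpha_1,\dots,\alpha_k$ and the $d-2k$ nonleading coefficients of $g_k$. It contains the coefficients of $\Psi_k$, so $R_k$ is a finite $A_k$-module. Thus the $d-k$ generators of $A_k$ are algebraically independent.

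\begin{lemma}[Factorial Bound]\label{lem:fact}
We have $N(\Psi)\geq(d-1)!!$.
\end{lemma}

\begin{proof}
A finite extension of polynomial rings is flat \cite[Theorem 23.1]{Matsumura}. So $R_k$ is locally free over $A_k$ of some rank $N_k\geq1$, and $N_0=N(\Psi)$.

Fix $1\leq k\leq n$, and put $m=\deg g_{k-1}=d-2k+2$. Let $\mathfrak m\subset A_{k-1}$ be the maximal ideal given by $\alpha_1=\dots=\alpha_{k-1}=0$ and $g_{k-1}=x^m$. Setting $t_k=0$ maps $R_{k-1}$ onto $R_k$, and by \eqref{eq:step} it maps $A_{k-1}$ into $A_k$. Therefore
\[
N_{k-1}=\dim_\R R_{k-1}/\mathfrak mR_{k-1}\ \geq\ \dim_\R R_k/\mathfrak mR_k=N_k\cdot\dim_\R A_k/\mathfrak mA_k .
\]
The relations defining $A_k/\mathfrak mA_k$ are $\alpha_1=\dots=\alpha_{k-1}=0$ and $(x-\alpha_k)^2g_k=x^m$. The last one says that $g_k$ is the quotient of $x^m$ by $(x-\alpha_k)^2$, and that the remainder $\alpha_k^m+m\alpha_k^{m-1}(x-\alpha_k)$ vanishes. Hence
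\[
A_k/\mathfrak mA_k\cong\R[\alpha_k]/(\alpha_k^{m-1}),
\]
and $N_{k-1}\geq(d-2k+1)N_k$. Multiplying over $k=1,\dots,n$ gives the result.
\end{proof}

\begin{lemma}[No Radicals]\label{lem:radicals}
The symmetric group $\mathfrak S_n$ is a subquotient of the Galois group of the normal closure of $\R(t)/\R(a)$.
\end{lemma}

\begin{proof}
Let $\mathcal O$ be the integral closure of $\R[a]$ in this normal closure. It contains $\R[t]$. Choose a prime $\mathfrak q$ of $\mathcal O$ above the prime $(t_1,\dots,t_n)$ of $\R[t]$, and put $\mathfrak p=\mathfrak q\cap\R[a]$. The extension of residue fields $\kappa(\mathfrak q)/\kappa(\mathfrak p)$ is Galois, and its group is a quotient of the decomposition group of $\mathfrak q$ \cite[Chapter VII, \S2]{Lang}.

The field $\kappa(\mathfrak p)$ is generated by the coefficients of $\Psi_n$. We have $\kappa(\mathfrak p)\subset\operatorname{Frac}A_n\subset\kappa(\mathfrak q)$. Permuting $\alpha_1,\dots,\alpha_n$ defines a faithful action of $\mathfrak S_n$ on $\operatorname{Frac}A_n$, which fixes $\kappa(\mathfrak p)$ by \eqref{eq:factor}. So $\mathfrak S_n$ is a subquotient of the Galois group of $\kappa(\mathfrak q)/\kappa(\mathfrak p)$.
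\end{proof}

\section{Computing the Degrees of Two Maps}\label{sec:maps}

\begin{lemma}[Degree of the Hong--Nance Map]\label{lem:HN}
The map $\Phi_d$ is finite and $N(\Phi_d)=d!!$.
\end{lemma}

\begin{proof}
Let $d\geq2$. The equation $f=(x-t)^2g+sx$ holds exactly when
\[
tf'(t)-f(t)=0,\qquad s=f'(t),\qquad g=(f-sx)/(x-t)^2 .
\]
The first equation has degree $d$ in $t$ and constant leading coefficient $d-1$. Its roots are distinct for generic $f$, as $f=x^d+1$ shows. The other two express $s$ and $g$ as polynomials in $t$ and the coefficients of $f$. So $(g,t,s)\mapsto f$ is finite of degree $d$. Finiteness is preserved and degrees multiply under composition.
\end{proof}

To get below the factorial bound we must give up finiteness. Classical ingredients are enough for this: we will write the two-term representation of Karlin and Shapley \cite{KS} in the coordinates of Routh's stability test. Put $P_0=1$, $P_1=z$, $Q_0=0$, $Q_1=1$, and for $2\leq k\leq d$ put
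\[
P_k=zP_{k-1}+t_kP_{k-2},\qquad Q_k=zQ_{k-1}+t_kQ_{k-2}.
\]
Then $Q_d/P_d$ is the continued fraction $1/(z+t_2/(z+\dots+t_d/z))$. A polynomial is \emph{stable} if its roots have negative real parts. We use the Routh--Wall theorem \cite{Wall} in the following form. The map
\[
(\gamma,t_2,\dots,t_d)\longmapsto h=P_d+\gamma Q_d
\]
sends $\R_{>0}^d$ bijectively onto the monic stable real polynomials of degree $d$. It is birational, with inverse given by the Euclidean algorithm applied to the even and odd parts of $h$.

Define $\Theta_d(t_1,\dots,t_d)$ to be the $f\in F_d$ with
\[
f(-z^2)=(-1)^d\big(P_d(z)^2-t_1Q_d(z)^2\big).
\]
For example, $\Theta_3=x(x-t_2-t_3)^2+t_1(x-t_3)^2$.

\begin{lemma}[Exponential Degree Attained]\label{lem:theta}
For $d\geq2$, the map $\Theta_d$ is an almost bijective parametrization and $N(\Theta_d)=2^{d-1}$.
\end{lemma}

\begin{proof}
Write $t_1=\gamma^2$. Since $P_d$ and $Q_d$ have the parities of $d$ and $d-1$, we have $f(-z^2)=h(z)h(-z)$. For nonnegative parameters and real $y$ this gives $f(y^2)=|h(iy)|^2$. So $f\in\cC_d$, and $f\in\cC_d^+$ if $h$ is stable.

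Conversely, if $f\in\cC_d^+$, then $f(-z^2)$ has no root on the imaginary axis. It therefore equals $h(z)h(-z)$ for exactly one monic stable $h$, and this $h$ is real. Thus $\Theta_d$ maps $\R_{>0}^d$ bijectively onto $\cC_d^+$.

If $f$ stays bounded, then so do the roots of $h$, and hence its coefficients $\gamma$ and $t_2+\dots+t_d$. So for $f\in\cC_d$ the preimages of $f+1/k$ in $\R^d_{>0}$ have a convergent subsequence as $k\to\infty$. Its limit is a preimage of $f$.

Finally, a generic $f$ has $2^d$ complex monic factors $h$ with $f(-z^2)=h(z)h(-z)$, one for each choice of a root from every pair $\pm z$. The substitution $t_1=\gamma^2$ has degree $2$, so $2N(\Theta_d)=2^d$.
\end{proof}

\section{Adding One Parameter}\label{sec:extra}

The recursion for $\Phi_d$ always extends in the direction $x$, and this forces the touching point $t$ to be a root of $xf'-f$. If we allow every direction $x+\lambda x^2$ with $\lambda>0$, then $t$ can move. For instance,
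\[
x^3+1=(x-1)^2(x+1)+(x+x^2).
\]
Done independently at every step, this would cost about $d/2$ extra parameters. Instead, we will let $\lambda$ prescribe the touching point of the next step.

\begin{lemma}[Touching in a Given Direction]\label{lem:touch}
Let $d\geq3$, $f\in\cC_d$ and $\lambda>0$. There are $s,t\geq0$ and $g\in\cC_{d-2}$, depending semialgebraically on $(f,\lambda)$, with
\[
f=(x-t)^2g+s(x+\lambda x^2).
\]
If $f\in\cC_d^+$, then $s,t>0$, and $g\in\cC_{d-2}^+$ for all but finitely many $\lambda$.
\end{lemma}

\begin{proof}
Let $s=\inf_{x>0}f(x)/(x+\lambda x^2)$ and $h=f-s(x+\lambda x^2)$, so that $h\in\cC_d$. The ratio tends to infinity with $x$. If the infimum is attained, then $h$ has a positive root, which must be multiple. Otherwise the infimum is the limit at $0$, so $f(0)=0$ and $s=f'(0)$, and $0$ is a multiple root of $h$. Let $t$ be the least nonnegative multiple root of $h$, and let $g=h/(x-t)^2$. Then $g\in\cC_{d-2}$.

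Now let $f\in\cC_d^+$. Then $h(0)>0$, so $t>0$ and $g(0)>0$. Also $s=f(t)/(t+\lambda t^2)>0$. On $(0,\infty)$ consider the function $\varphi=f/x$ and the line $\ell=s+s\lambda x$. We have
\[
\varphi-\ell=(x-t)^2g/x\geq0 .
\]
Suppose that $g(t')=0$ for some $t'>0$. If $t'=t$, then $\varphi''$ vanishes at $\xi=t$. If $t'\neq t$, then $\varphi'(t)=\varphi'(t')$, so $\varphi''$ vanishes at some $\xi$ strictly between $t$ and $t'$. The largest convex function below $\varphi$ lies between $\ell$ and $\varphi$, and it equals $\ell$ between $t$ and $t'$. In both cases its tangent line at $\xi$ is therefore $\ell$. So $\xi$ determines $\ell$, and $\ell$ determines $\lambda$. Since $\varphi''$ has finitely many zeros, this happens for only finitely many $\lambda$.
\end{proof}

We can now define maps $G_d$ with the $d+1$ parameters $(t,\mathbf u)$. Put
\[
G_1(t,u)=x+u,\qquad G_2(t,u,v)=(x-t)^2+ux+v,
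\]
and for $d\geq3$ and $\mathbf w\in\R^{d-2}$ put
\begin{equation}\label{eq:G}
G_d(t,u,\lambda,\mathbf w)=(x-t)^2\,G_{d-2}\big(u\rho(\lambda),\mathbf w\big)+u\,\pi(\lambda)\,(x+\lambda x^2),
\end{equation}
where
\[
\pi(\lambda)=\prod_{i=1}^{B}(\lambda-2i)^2,\qquad \rho(\lambda)=\prod_{i=1}^{B}(\lambda-2i+1)^2 .
\]
The positive integer $B=B_d$ will be chosen below. The point of these polynomials is that $\rho/\pi$ runs from $0$ to $\infty$ on each of the $B$ intervals $[2i-1,2i]$. The touching point needed at the next step may jump as $\lambda$ varies, but it cannot jump in all of these intervals.

\begin{lemma}[One Choice Suffices]\label{lem:G}
The integers $B_d$ can be chosen so that, for every $d\geq1$, there is an open semialgebraic set $V_d\subset F_d\times\R_{>0}$ with the following properties.
\begin{enumerate}
\item[(i)] If $(f,t)\in V_d$, then $f=G_d(t,\mathbf u)$ for some $\mathbf u\in\R_{>0}^d$ whose coordinates lie in the field generated over $\Q$ by $t$ and the coefficients of $f$.
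\item[(ii)] For every $f\in\cC_d^+$ there is a $t$ with $(f,t)\in V_d$.
\item[(iii)] $G_d(\R_{\geq0}^{d+1})=\cC_d$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $d=1$ take $V_1=\cC_1^+\times\R_{>0}$. For $d=2$ let $V_2$ be the set of pairs with $t>0$ for which both coefficients of
\[
f-(x-t)^2=(a_1+2t)x+(a_0-t^2)
\]
are positive. The set $\cC_2$ is given by $a_0\geq0$ and $a_1\geq-2\sqrt{a_0}$, and $\cC_2^+$ by the strict inequalities. So (iii) follows by taking $t=\sqrt{a_0}$, and (ii) by taking $t$ slightly smaller.

Now let $d\geq3$, and assume the lemma for $d-2$. We will use three standard properties of semialgebraic sets \cite[Chapters 3 and 6]{vdD}. A semialgebraic family of nonempty sets has a semialgebraic choice function. A semialgebraic function of one variable has finitely many discontinuities. The members of a semialgebraic family of finite sets have bounded size.

\emph{Choosing $B$.} By induction there is a semialgebraic function $\theta:\cC_{d-2}\to\R_{\geq0}$ such that
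\[
g\in G_{d-2}\big(\theta(g),\R_{\geq0}^{d-2}\big)\ \text{ for } g\in\cC_{d-2},\qquad
(g,\theta(g))\in V_{d-2}\ \text{ for } g\in\cC_{d-2}^+ .
\]
For $f\in\cC_d$, let $s_\lambda,t_\lambda,g_\lambda$ be given by Lemma \ref{lem:touch}. Let $Z_f$ be the set of $\lambda>0$ at which $s_\lambda$ or $\theta(g_\lambda)$ is discontinuous in $\lambda$. If $f\in\cC_d^+$, add to $Z_f$ the $\lambda$ with $g_\lambda\notin\cC_{d-2}^+$. The sets $Z_f$ are finite, and they form a semialgebraic family that is defined without reference to $B_d$. Choose $B=B_d$ so that $|Z_f|<B$ for every $f\in\cC_d$.

\emph{Defining $V_d$.} For $f\in F_d$ and $t>0$ there is a unique expression
\[
f=(x-t)^2g+sx+s'x^2,\qquad g\in F_{d-2}.
\]
Indeed, matching the value and derivative at $t$ is a linear system for $(s,s')$ with determinant $t^2$. So $s$, $s'$ and $g$ are continuous rational functions of $(f,t)$ defined over $\Q$. Let $V_d$ consist of the pairs for which $s,s'>0$ and, with $\lambda=s'/s$,
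\[
\pi(\lambda)\neq0,\qquad \big(g,\ s\rho(\lambda)/\pi(\lambda)\big)\in V_{d-2}.
\]
This set is open and semialgebraic. Property (i) follows by taking $u=s/\pi(\lambda)$ and obtaining $\mathbf w$ by induction.

\emph{Reaching every polynomial.} It is clear from \eqref{eq:G} that $G_d(\R_{\geq0}^{d+1})\subset\cC_d$. Conversely, let $f\in\cC_d$. One of the $B$ disjoint intervals $[2i-1,2i]$ misses $Z_f$. On that interval the function
\[
D(\lambda)=s_\lambda\,\rho(\lambda)-\theta(g_\lambda)\,\pi(\lambda)
\]
is continuous, with $D(2i-1)\leq0\leq D(2i)$. Choose a zero $\lambda$ of $D$ in the interval. The numbers $\pi(\lambda)$ and $\rho(\lambda)$ are nonnegative and not both zero. Hence there is a $u\geq0$ with
\[
s_\lambda=u\,\pi(\lambda),\qquad \theta(g_\lambda)=u\,\rho(\lambda).
\]
By the choice of $\theta$, we get $f=G_d(t_\lambda,u,\lambda,\mathbf w)$ for some $\mathbf w\in\R_{\geq0}^{d-2}$. This proves (iii).

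If $f\in\cC_d^+$, then $s_\lambda,t_\lambda>0$, and so $\pi(\lambda)\neq0$. Moreover $g_\lambda\in\cC_{d-2}^+$, because $\lambda\notin Z_f$. Since $s_\lambda\rho(\lambda)/\pi(\lambda)=\theta(g_\lambda)$, we conclude that $(f,t_\lambda)\in V_d$. This proves (ii).
\end{proof}

\section{Combining the Bounds with the Constructions}\label{sec:combo}

\begin{proof}[Proof of Theorem \ref{thm:degree}]
Parts (a) and (b) are Lemmas \ref{lem:exp} and \ref{lem:theta}. Part (c) follows from Lemmas \ref{lem:fact} and \ref{lem:radicals}, since $\mathfrak S_n$ is not solvable for $n\geq5$.

For (d), use Lemma \ref{lem:HN} and put $r_d=d!!/(d-1)!!$. The inequality $r_d^2\leq2d$ holds for $d=1,2$. For $d\geq3$, induction gives
\[
r_d^2=r_{d-2}^2\,\frac{d^2}{(d-1)^2}\leq2d\cdot\frac{d(d-2)}{(d-1)^2}\leq2d .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rational}]
(a) Choose an integer linear form $\tau(t)$ that generates $\Q(t)$ over $\Q(a)$. Clearing denominators in its minimal polynomial gives $M(a,T)\in\Q[a][T]$, irreducible over $\Q(a)$ and of degree at least $N(\Psi)$ in $T$. We use Cohen's quantitative form of Hilbert's irreducibility theorem \cite{Cohen}: for all but $O(H^{d-1/2}\log H)$ integer points $a\in[-H,H]^d$, the polynomial $M(a,T)$ keeps its degree and stays irreducible over $\Q$. The identity $M(\Psi(t),\tau(t))=0$ shows that $\tau(u)$ is a root of it whenever $\Psi(u)$ has coefficients $a$. This proves (a).

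(b) Let $f\in\cC_d^+\cap\Q[x]$. By Lemma \ref{lem:G}, the set of $t$ with $(f,t)\in V_d$ is open and nonempty. So it contains a rational number, and the remaining parameters can then be taken rational by (i). Thus $G_d$ works with $m=d+1$.

Suppose that some $\Psi$ works with $m=d$. The points $u\in\Q^d$ with $\Psi(u)\in\Q[x]$ are Zariski dense, because their images are dense in $\cC_d$. Write $\Psi=\sum_i\omega_i\Psi^{(i)}$, where $\omega_0=1$, the real numbers $\omega_i$ are linearly independent over $\Q$, and the $\Psi^{(i)}$ have rational coefficients. For $i\neq0$, the map $\Psi^{(i)}$ vanishes on this dense set and is therefore zero. So $\Psi$ has rational coefficients. By Theorem \ref{thm:degree} we have $N(\Psi)\geq2$. Then (a) produces a polynomial with positive integer coefficients that has no rational preimage, a contradiction.

(c) Put $G_0=1$. For $j\in\{0,1\}$ and $k\geq0$ with $m=d-j-2k\geq0$, consider the map
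\[
x^j\,p^2\,G_m,\qquad p=x^k+\sum_{i<k}(v_i-v)x^i .
\]
It has at most $m+1$ parameters if $k=0$, and at most $m+k+2$ otherwise. Both numbers are at most $d+1$.

Every $f\in\cC_d\cap\Q[x]$ can be written as $x^jp^2h$, with $p,h\in\Q[x]$ monic, $h$ squarefree and $h(0)\neq0$. Then $h$ is copositive and has no multiple root, so it is strictly copositive. By the argument for (b), which also covers degree $1$, one of these maps reaches $f$ from nonnegative rational parameters.

It remains to merge the maps. List them as $\Gamma_1,\dots,\Gamma_l$, all in the same $d+1$ parameters, and let $\epsilon=d-2n$. By induction from \eqref{eq:G}, we can write $\Gamma_i=x^\epsilon U_i^2+W_i$, where $U_i$ is monic of degree $n$, and $W_i$ has degree less than $d$ and is copositive for nonnegative parameters. The coefficients of $U_i$ and $W_i$ are integer polynomials in the parameters. Let $L_1(z),\dots,L_l(z)$ be the Lagrange polynomials for the nodes $1,\dots,l$, and put
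\[
\Gamma=x^\epsilon\Big(\sum_iL_i(z)\,U_i\Big)^2+\sum_iL_i(z)^2\,W_i .
\]
Since $\sum_iL_i=1$, this polynomial is monic of degree $d$. It is copositive for nonnegative parameters, and it equals $\Gamma_i$ at $z=i$. One of the $\Gamma_i$ is $G_d$, so $\Gamma$ is a parametrization with $d+2$ parameters. It has rational coefficients and reaches all of $\cC_d\cap\Q[x]$.
\end{proof}

\section{Conclusion}

With $d$ parameters, the algebraic degree of a parametrization of $\cC_d$ is at least exponential, and among finite almost bijective maps the recursion of Hong and Nance is nearly the best possible. With $d+1$ parameters, one well-chosen rational number turns the inversion into rational arithmetic for every strictly copositive rational polynomial. The integers $B_d$ in that construction come from a finiteness argument, and we have not estimated them.

Three gaps remain. The optimal exponential rate per degree lies between $\sqrt{3/2}$ and $2$. The optimum among finite almost bijective maps lies between $(d-1)!!$ and $d!!$. Finally, we do not know whether $d+1$ parameters can also reach every rational polynomial on the boundary of $\cC_d$, or whether $d+2$ are needed.

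\end{document}
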